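\documentclass[12pt]{article}
\usepackage{hyperref,indentfirst}
\usepackage{amsmath,amsthm,amssymb,geometry,enumerate}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\eps}{\varepsilon}

\title{Superquadratic quantum speedups for learning a class of graphs, and their limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown graph with $n$ vertices and at most $m$ edges belongs to a known class that is closed under isomorphism. We wish to identify it with OR queries, each of which reports whether a set of vertices spans an edge. Classically, $O(m\log n)$ queries always suffice. Quantum queries are known to give a quadratic speedup for stars, cliques, matchings and graphs of bounded degree.

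We show that the speedup can be much larger. There are classes that need $m^{1-o(1)}$ randomized queries and only $m^{2/7+o(1)}$ quantum queries. There are also classes that need $n^{2-o(1)}$ randomized queries and only $n^{3/5+o(1)}$ quantum queries. We prove that the exponents $2/7$ and $3/5$ are both best possible.

Our bounds apply to every class. If $Q$ quantum queries suffice, then so do $\tO(Q^{11/3})$ randomized queries, and the exponent cannot be lowered past $7/2$. Deterministically, $O(Q^4+Q^2\log n)$ queries suffice, and the exponent $4$ is optimal.
\end{abstract}

\section{Introduction}

How many queries can a quantum computer save when it has to identify an unknown object? Grover's algorithm \cite{Grover} locates a marked item with a quadratic saving, and the algorithm of Bernstein and Vazirani \cite{BV} identifies a parity of $n$ variables with one query. Servedio and Gortler \cite{SG} proved a general limit: if a family of Boolean functions of $n$ variables can be learned with $Q$ quantum queries, then it can be learned with $O(nQ^3)$ classical ones. Arunachalam, Gilani and Mande \cite{AGM} recently showed that the cube is necessary. Here we study the same question for one fixed and widely used type of oracle.

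Let $G$ be an unknown graph on the vertex set $[n]$. An \emph{OR query} names a set $S\subseteq[n]$ and is answered yes if $S$ spans an edge of $G$. The model originates in genome sequencing (see \cite{ABKRS}). By a \emph{class} we mean a set $\cG$ of at least two graphs on $[n]$ that is closed under permutations of the vertices. We write $m$ for the largest number of edges in a member of $\cG$. We write $D(\cG)$, $R(\cG)$ and $Q(\cG)$ for the numbers of OR queries that deterministic, randomized and quantum algorithms need, in the worst case, to identify a member of $\cG$. The last two may err with probability $1/3$. The notation $\tO$ hides powers of $\log n$.

Angluin and Chen \cite{AC} proved that $D(\cG)=O(m\log n)$ for every class. Montanaro and Shao \cite{MS} began the study of quantum algorithms in this model. They showed that the class of all graphs has $Q=\Theta(n^2)$, that stars have $Q=\Theta(\sqrt m)$, and that cliques on $k$ vertices have $Q=\Theta(\sqrt k)$. Ferber and Hardiman then treated graphs of bounded degree.

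\begin{theorem}[\cite{FH}]
Graphs with $m$ edges and maximum degree $d$ can be learned with $\tO(d\sqrt m)$ quantum OR queries.
\end{theorem}

In all of these examples the speedup is at most quadratic, up to logarithmic factors. Ferber and Hardiman end their paper by asking what can be said about other classes. We prove two theorems about the speedups that classes can have. The first shows that the quadratic pattern fails, even for classes on which the algorithm of Angluin and Chen is essentially the best classical one.

\begin{theorem}\label{thm:sep}
For every $\beta\in[7/4,2]$ there is a sequence of classes $\cG$ of bipartite graphs, with $n\to\infty$ and $m=n^{\beta+o(1)}$, such that
\[
R(\cG)\ge m^{1-o(1)}\qquad\text{and}\qquad Q(\cG)\le (m^2/n)^{1/5+o(1)}.
\]
The quantum bound is $m^{2/7+o(1)}$ when $\beta=7/4$, and it is $n^{3/5+o(1)}$ when $\beta=2$.
\end{theorem}

\begin{theorem}\label{thm:rand}
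Let $\cG$ be any class and let $Q=Q(\cG)$. Then
\[
R(\cG)=\tO\Big(\big(m\cdot\min\{n,Q^2\}\cdot Q^5\big)^{1/3}\Big)
\qquad\text{and}\qquad R(\cG)=\tO\big(Q^{11/3}\big).
\]
\end{theorem}

If $R(\cG)\ge m^{1-o(1)}$ and $\log n=m^{o(1)}$, then Theorem \ref{thm:rand} gives
\[
Q(\cG)\ge m^{-o(1)}\max\big\{m^{2/7},\ (m^2/n)^{1/5}\big\}.
\]
So Theorem \ref{thm:sep} is optimal for every $\beta$, and no choice of $n$ improves on $m^{2/7}$. If we also allow classes with $R(\cG)$ far below $m$, the two theorems place the exponent of the largest speedup between $7/2$ and $11/3$. We do not close that gap. Against deterministic algorithms we find the exponent exactly.

\begin{theorem}\label{thm:det}
Every class satisfies $D(\cG)=O\big(Q(\cG)^4+Q(\cG)^2\log n\big)$. There are classes with $Q(\cG)=O(\sqrt n)$ and $D(\cG)=\Omega(n^2)$.
\end{theorem}

The closest earlier work is the cubic separation of \cite{AGM}, which uses the cheat sheet idea of Aaronson, Ben-David and Kothari \cite{ABK}. Our construction has the same outline. Each symbol of a problem with a large quantum advantage is concealed in a search problem, and the solution is the address of a sheet that describes the whole input. In \cite{AGM} this takes a domain of size about $Q^{14}$. A class of graphs has far less room: we will see that symmetry leaves only $O(Q^4)$ pairs of vertices in which to hide anything. We therefore scatter the sheet over the edges of a graph with large induced matchings, and reach it through a chain of smaller sheets. The proof of Theorem \ref{thm:rand} shows that a classical algorithm can find any sheet that a quantum algorithm could read too quickly.

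\section{Notation and tools}

Logarithms are to base $2$. A \emph{family} is any set of graphs on a common vertex set, and $D$, $R$ and $Q$ are defined for families as for classes. A \emph{pair query} is an OR query on two vertices. We write $\alpha(G)$ for the independence number, and $N_G(F)$ for the set of vertices with a neighbor in $F$. ``With high probability'' means with probability $1-n^{-c}$, where the constant $c$ can be made as large as we like by adjusting other constants.

We use the Chernoff bound (see \cite{JLR}) in the following form. If $Y\sim\mathrm{Bin}(y,p)$, $0<\eps\le1$ and $t\ge0$, then
\begin{equation}\label{eq:chernoff}
\Pr\big[|Y/p-y|>\eps y+t\big]\le2e^{-\eps pt/3}.
\end{equation}
Our graph theoretic tool is the construction of Ruzsa and Szemer\'edi.

\begin{theorem}[\cite{RS}]\label{thm:rs}
For $K\le\ell$ there is a bipartite graph on $\ell^{1+o(1)}$ vertices whose edges can be partitioned into $K$ induced matchings of size $\ell$.
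\end{theorem}

Indeed, take a set $A$ of $\ell$ positive integers, all at most $\ell^{1+o(1)}$, with no three-term progression \cite{Behrend}. For $x\in[K]$, the $x$th matching joins $x+a$ on the left to $x+2a$ on the right, for each $a\in A$.

Next come the algorithms that we call as subroutines. In \emph{group testing}, an unknown string is learned by querying the OR of any subset of its bits.

\begin{theorem}\label{thm:algs}
\begin{enumerate}[(a)]
\item \textup{\cite{AC}} A graph with $m$ edges can be learned deterministically with $O((m+1)\log n)$ OR queries. If a set spans an edge, one such edge can be found with $O(\log n)$ queries.
\item \textup{\cite{Belovs}} Group testing on $k$ bits can be solved with certainty using $O(\sqrt k)$ quantum queries.
\item \textup{\cite{Grover,BHMT}} If at least $t\ge1$ of $N$ items are marked, then $O(\sqrt{N/t})$ quantum queries find one with probability $0.99$. If exactly one is marked, then $O(\sqrt N)$ queries find it with certainty.
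\end{enumerate}
\end{theorem}

We also need the separation of Bansal and Sinha and of Sherstov, Storozhenko and Wu. Here the queries are to single bits of the input.

\begin{theorem}[\cite{BS,SSW}]\label{thm:forr}
For every $\delta>0$ and all large $N$ there is a partial Boolean function $f$ on $N$ bits with $Q(f)=O_\delta(1)$ and $R(f)=\Omega_\delta(N^{1-\delta})$.
\end{theorem}

\begin{remark}\label{rem:hard}
For every $\gamma\in(0,1)$ there are distributions $\nu_0$ on $f^{-1}(0)$ and $\nu_1$ on $f^{-1}(1)$ on which the acceptance probabilities of any decision tree of depth $c\gamma^2R(f)$ differ by at most $\gamma$. Here $c>0$ is an absolute constant. Otherwise the minimax theorem gives a randomized tree of this depth whose acceptance probability on every $1$-input exceeds that on every $0$-input by $\gamma$. Running it $O(\gamma^{-2})$ times would compute $f$ with fewer than $R(f)$ queries.
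\end{remark}

Finally, we collect lower bounds on quantum algorithms.

\begin{theorem}\label{thm:lower}
\begin{enumerate}[(a)]
\item \textup{\cite{SG}} If $|\cF|\ge2$, then there is a query for which each of the two answers is given by an $\Omega(1/Q(\cF)^2)$ fraction of $\cF$. Hence $D(\cF)=O(Q(\cF)^2\log|\cF|)$.
\item \textup{\cite{FGGS}} If $T$ quantum queries identify each string in a subset of $\{0,1\}^N$ with probability at least $1/2$, then the subset has at most $2(N+1)^T$ elements. Hence a family on $v$ vertices has $\log|\cF|=O(vQ(\cF))$.
\end{enumerate}
\end{theorem}

The next lemma is Ambainis's adversary argument \cite{Ambainis}. We include the proof because we allow an input to be repeated.

\begin{lemma}\label{lem:adv}
Let $\Gamma$ be a $t$-regular graph in which each vertex $z$ carries a graph $G_z\in\cF$, with adjacent vertices carrying different graphs. Let $a,b\ge1$. Suppose that for every query, each vertex answering no has at most $a$ neighbors answering yes, and each vertex answering yes has at most $b$ neighbors answering no. Then $Q(\cF)=\Omega(t/\sqrt{ab})$.
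\end{lemma}
\begin{proof}
Let $\psi_z$ be the state of the algorithm on input $G_z$, and let $\psi_{z,S}$ be the component that queries $S$. The sum $\sum_{zz'\in E(\Gamma)}|\langle\psi_z,\psi_{z'}\rangle|$ starts at $t|V(\Gamma)|/2$, and it must fall by a constant factor. One query changes it by at most $\sum_S\sum2\|\psi_{z,S}\|\|\psi_{z',S}\|$, where the inner sum is over edges $zz'$ with $z$ answering no to $S$ and $z'$ answering yes. Since $2xy\le\sqrt{b/a}\,x^2+\sqrt{a/b}\,y^2$, this is at most $\sqrt{ab}\,|V(\Gamma)|$.
\end{proof}

An OR query carries little information if it depends on few pairs.

\begin{lemma}\label{lem:info}
Let $\cF$ be a family of spanning subgraphs of a graph $M$ on at most $n$ vertices, and let $\ell\ge1$. Suppose that every independent set of every member of $\cF$ spans at most $\ell$ edges of $M$. Then $\log|\cF|=O(Q(\cF)\sqrt\ell\log^2n)$.
\end{lemma}
\begin{proof}
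If $S$ spans more than $\ell$ edges of $M$, the answer to $S$ is yes. Otherwise the answer is the OR of at most $\ell$ pair queries, which repeated Grover search computes with error $n^{-c}$ using $O(\sqrt\ell\log n)$ pair queries. We run this computation coherently, copy its answer and reverse it. As $Q(\cF)\le n^2$, for large $c$ we may replace every OR query of an optimal algorithm in this way and still succeed with probability $1/2$. Now apply Theorem \ref{thm:lower}(b) with $N\le n^2$.
\end{proof}

\section{A superquadratic speedup - proof of Theorem \ref{thm:sep}}

Fix $\delta>0$. Let $\ell$ be a large power of $4$ and let $K$ be a power of $2$ with $\sqrt\ell\le K\le\ell$. Set
\[
s=K\sqrt\ell,\qquad N=K\ell=2^r,\qquad P=Ns^2=2^b,\qquad w=4b.
\]
We build a class that needs about $s$ quantum queries and about $P$ randomized ones.

\subsection{Building the class}

Take the graph from Theorem \ref{thm:rs}. Replace each vertex by $s$ vertices and each edge by a copy of $K_{s,s}$, which we call a \emph{cell}. The resulting bipartite graph is a \emph{board}. It has $N$ cells and $P$ edges. Number its edges $0,\dots,P-1$, one cell after another, and regard these \emph{positions} as $b$-bit strings.

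There are $r+2$ \emph{levels}. Put $L_i=2^i$ for $0\le i\le r$, and $L_{r+1}=N$. At level $i$ we cut the positions into $L_i$ intervals of equal length, so that every interval is a union of cells. Let $f$ be the function from Theorem \ref{thm:forr} on $\lfloor N/b\rfloor$ bits. Identify the field $\mathbb F_{2^w}$ with $\{0,1\}^w$, and fix distinct elements $\theta_1,\dots,\theta_N$ of it. A \emph{configuration} is a choice of marks and polynomials satisfying the following conditions.
\begin{enumerate}[(i)]
\item Each level $i$ has a list $x_i=(x_{i,1},\dots,x_{i,L_i})$ of \emph{marks}, one position from each interval.
\item Each level $i\le r$ has a polynomial $p_i$ over $\mathbb F_{2^w}$ with $L_i$ coefficients. Its top $\lceil L_i/2\rceil$ coefficients spell out $x_{i+1}$, padded with zeros. There is room for this, as $wL_i/2\ge bL_{i+1}$. We call $y_{i,j}=p_i(\theta_j)$ the \emph{share} of the mark $x_{i,j}$.
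\item Let $z_j$ be the parity of $x_{r+1,j}$, and cut the first $b\lfloor N/b\rfloor$ bits of $z$ into $b$ equal blocks $z^{(1)},\dots,z^{(b)}$. These blocks lie in the domain of $f$, and
\[
x_{0,1}=\big(f(z^{(1)}),\dots,f(z^{(b)})\big).
\]
\end{enumerate}

The \emph{core} of a configuration is made of disjoint boards, $w$ for each level $i\le r$ and one for level $r+1$. From the $t$th board of level $i\le r$ we delete each edge $x_{i,j}$ for which the $t$th bit of $y_{i,j}$ is $1$. From the board of level $r+1$ we delete all the edges $x_{r+1,j}$.

We now add a \emph{frame}, which lets us recognize the vertices after they have been permuted. Address gadgets of this kind are familiar from separations for graph properties; a very similar one appears in \cite{HLYZ}. Let $A_0$ and $A_1$ be the two sides of the union of the boards. Pad them with new vertices until both have size $2^a$, with $a$ as small as possible, and give the vertices of each side distinct labels from $\{0,1\}^a$. For $\sigma\in\{0,1\}$ add \emph{hubs} $h_{\sigma,0},\dots,h_{\sigma,a}$. Join $h_{\sigma,0}$ to all of $A_\sigma$, and for $t\ge1$ join $h_{\sigma,t}$ to the vertices of $A_\sigma$ whose label has $t$th bit $1$.

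On the hubs we place the tree made of three paths of lengths $1$, $2$ and $2a-2$ from a common vertex. It has no nontrivial automorphism. Both of its color classes have size $a+1$, and we take them to be the two groups of hubs, so that the whole graph is bipartite.

Let $\cG$ consist of all graphs isomorphic to a framed core. There are $O(\log^2\ell)$ boards, so
\begin{equation}\label{eq:size}
n=\ell^{1+o(1)}s\qquad\text{and}\qquad m=\ell^{o(1)}P.
\end{equation}

\subsection{Learning the frame}

A hub has degree at least $2^{a-1}\ge n/5$. Any other vertex has degree at most $Ks+a+1$. This is $o(n)$, because each board has at least $\ell s\ge Ks$ vertices and the number of boards tends to infinity. Sample $O(\log n)$ random vertices. With high probability, the hubs are exactly the vertices adjacent to at least a tenth of the sample. Grover search therefore finds all of them with $\tO(\sqrt n)$ queries. We query the pairs of hubs, and the tree tells us which hub is which.

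For a set $S$ of non-hubs, $S\cup\{h_{0,0}\}$ spans an edge if and only if $S$ meets $A_0$, since every edge of the core has an end in $A_0$. Group testing thus finds $A_0$, and with it $A_1$. These sets are independent, so we can also use group testing to find the neighbors of each $h_{\sigma,t}$ in $A_\sigma$. After $\tO(\sqrt n)$ queries we know the side and the label of every vertex.

\subsection{Learning the core}

Each cell of level $r+1$ has $s^2$ pairs, exactly one of which is a non-edge. We can find it by exact Grover search, copy its parity and reverse the search. This implements a quantum query to $z$ with $O(s)$ pair queries. By (iii) and Theorem \ref{thm:forr}, we obtain $x_0$ with high probability after $\tO(s)$ queries.

Suppose that we know $x_i$ for some $i\le r$. Fix a board of level $i$ and one of the $K$ induced matchings. Each of the $\ell$ cells of this matching contains at most one mark, so the marks in these cells form an induced matching of the full board. The ends of any subset of these marks span an edge of the hidden graph exactly when some mark in the subset has not been deleted. Group testing therefore finds the deleted marks with $O(\sqrt\ell)$ queries. Doing this for all boards and matchings gives all $L_i$ shares with $O(wK\sqrt\ell)=\tO(s)$ queries. We interpolate $p_i$ and read off $x_{i+1}$.

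After $r+1$ such steps we know the configuration, and hence the graph. Since $K\ge\sqrt\ell$, we have $\ell\le s$, and so
\begin{equation}\label{eq:Q}
Q(\cG)=\tO(\sqrt n+s)=s^{1+o(1)}.
\end{equation}

\subsection{The classical lower bound}

Let $\nu_0,\nu_1$ be given by Remark \ref{rem:hard} with $\gamma=1/(10b)$, and let $T=\tilde\Omega(N^{1-\delta})$ be the depth in that remark. We do not permute the vertices, so the frame is known.

Call a position at a level $i\le r$, or a pair of positions $\{2e,2e+1\}$ at level $r+1$, a \emph{slot}. We generate a random configuration as follows. Mark a uniformly random slot in every interval of every level, independently. Draw the blocks $z^{(t)}$ independently, each from $\nu_0$ or $\nu_1$ according to the $t$th bit of $x_{0,1}$, and set any leftover bits of $z$ to zero. This determines all the marks. Finally, choose the lowest $\lfloor L_i/2\rfloor$ coefficients of each $p_i$ uniformly and independently.

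A \emph{probe} examines a slot that has not been examined before. It is a \emph{hit} if the slot is marked, in which case it reveals the corresponding $y_{i,j}$ or $z_j$. Otherwise it is a \emph{miss}. In either case it determines which board edges belonging to the slot are present, and after a miss they all are. We can answer an OR query with at most one miss. If the set spans no edge of the frame, go through the board edges inside it, probing when necessary, and stop at the first one that is present.

Suppose that a learner makes $k-1$ queries. We simulate it by probes, and at the end we probe the mark $x_{0,1}$ of the graph that it outputs, if we have not done so already. (The graph determines $z$, and hence $x_{0,1}$.) Say that the simulation \emph{overflows} if it makes more than $L_i/2$ hits at some level $i\le r$, or more than $T$ hits at level $r+1$. We stop it as soon as it overflows, before the last hit reveals anything. We also stop it after $k$ misses. One hit at level $0$ is an overflow, so the probability of overflow is at least $2/3$. We now change the experiment twice.

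First, replace all shares by independent uniform elements of $\mathbb F_{2^w}$. Conditioned on the marks, any set of shares containing at most $\lfloor L_i/2\rfloor$ from each level $i$ was already independent and uniform, by polynomial interpolation. This is the ramp version \cite{BM} of Shamir's secret sharing \cite{Shamir}. The simulation sees only such a set, so every transcript has the same probability as before.

Second, draw every block of $z$ from $\nu_0$. Conditioned on the marked slots, the shares and the learner's coins, the simulation is a decision tree that reads at most $T$ bits of $z$. Changing one block at a time, we alter the probability of overflow by at most $b\gamma=1/10$. It is therefore still more than $1/2$.

In the final experiment, the values revealed by hits are independent of the marked slots. Let $h$ be the number of hits at level $i$, and let $g\ge P/(2L_i)\ge4$ be the number of slots in an interval of that level. At most $2k/g$ intervals ever receive $g/2$ misses. A probe in an interval with fewer misses so far is a hit with conditional probability at most $2/g$. There are at most $k+h$ probes at this level, so
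\[
\E[h]\le\frac{2k}g+\frac2g\big(k+\E[h]\big),
\qquad\text{which gives}\qquad
\E[h]\le\frac{8k}g\le\frac{16kL_i}P.
\]
By Markov's inequality and a union bound over the levels,
\[
\frac12\le\frac{32k(r+1)}P+\frac{16kN}{PT}.
\]
It follows that $R(\cG)=\tilde\Omega(PN^{-\delta})$.

To finish, let $\delta$ tend to zero sufficiently slowly as $\ell\to\infty$. Then $R(\cG)\ge m^{1-o(1)}$. Since $P^2/(\ell s)=s^5$, equations \eqref{eq:size} and \eqref{eq:Q} give $Q(\cG)\le(m^2/n)^{1/5+o(1)}$. Taking $K=\ell^{\kappa+o(1)}$ gives $\beta=(3\kappa+2)/(\kappa+3/2)$, which runs over $[7/4,2]$ as $\kappa$ runs over $[1/2,1]$. \qed

\begin{remark}
The condition $K\ge\sqrt\ell$ was needed only to pay for the frame. With $K=1$, the unpermuted cores form a family with $Q\le s^{1+o(1)}$ and $R\ge s^{4-o(1)}$. Theorem \ref{thm:rand} is thus false for families that are not closed under isomorphism.
\end{remark}

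\section{Deterministic learning - proof of Theorem \ref{thm:det}}

In this section and the next, $\cG$ is any class and $q=C\cdot Q(\cG)$, where $C$ is a sufficiently large absolute integer.

\subsection{The structure of a learnable graph}

Two vertices of $G$ are \emph{twins} if exchanging them is an automorphism. This is an equivalence relation. Each twin class is a clique or an independent set, and any other vertex is adjacent to all of it or to none of it.

\begin{lemma}\label{lem:twins}
Let $G\in\cG$ and $U\subseteq[n]$. Then all but at most $\min\{q\sqrt{\alpha(G[U])},\,q^2\}$ vertices of $U$ lie in a single twin class of $G$.
\end{lemma}
\begin{proof}
Take a maximal collection of disjoint pairs of non-twins in $U$. Suppose that there are $t\ge1$ pairs, with union $W$, and put $\alpha=\alpha(G[W])$. The vertices of $U\setminus W$ are pairwise twins.

For $z\in\{0,1\}^t$, let $G_z\in\cG$ be obtained by exchanging the two vertices of the $i$th pair whenever $z_i=1$. Neighbors in the cube give different graphs. If $S$ is independent in $G_z$, then it meets at most $\alpha$ pairs, and only these can change the answer to $S$. If $S$ spans an edge of $G_z$, then only the pairs meeting that edge can change the answer, and there are at most two. Lemma \ref{lem:adv} gives $2t\le q\sqrt\alpha$. Both bounds follow, since $\alpha\le\alpha(G[U])$ and $\alpha\le2t$.
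\end{proof}

\begin{lemma}\label{lem:color}
Every $G\in\cG$ has a clique $Z(G)$ of pairwise twins, possibly empty, such that
\begin{enumerate}[(a)]
\item $G-Z(G)$ has chromatic number $O(q\log n)$, and
\item every clique with more than $3q$ vertices has at most $q$ vertices outside $Z(G)$.
\end{enumerate}
\end{lemma}
\begin{proof}
At most one twin class is a clique with more than $2q$ vertices, since the union of two would contradict Lemma \ref{lem:twins}. Let $Z(G)$ be this class if it exists, and the empty set otherwise. Part (b) is Lemma \ref{lem:twins} applied to the clique. If $U$ is disjoint from $Z(G)$ and $\alpha=\alpha(G[U])\ge1$, then
\[
|U|\le q\sqrt\alpha+\max\{\alpha,2q\}\le3q\alpha.
\]
Repeatedly removing a largest independent set proves (a).
\end{proof}

\subsection{Reducing the number of vertices}

\begin{lemma}\label{lem:kernel}
There is a classical algorithm that either finds that the hidden graph $G\in\cG$ is complete, or finds sets $W\subseteq V'\subseteq[n]$ with $|V'|\le100q^2$ such that every vertex outside $V'$ has neighborhood exactly $W$. It uses $O(q^2\log n)$ queries with error probability $1/100$, or $O(q^4+q^2\log n)$ queries deterministically.
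\end{lemma}
\begin{proof}
Put $k=q^2$. If $n\le100k$, we take $V'=[n]$ and make no queries. Otherwise, let $Y$ be the largest twin class of $G$. By Lemma \ref{lem:twins}, $|Y|\ge n-k$. If $Y$ is independent, let $W$ be the common neighborhood of its vertices.

We claim that if $Y$ is a clique then $Y=[n]$, and that if $Y$ is independent then it contains every vertex $u$ with $N_G(u)\subseteq W$. Suppose that $u\notin Y$ is a counterexample. Permuting $Y\cup\{u\}$ gives $|Y|+1$ members of $\cG$, one for each location of $u$. They are distinct, because their largest twin classes differ. A query containing at least three vertices of $Y\cup\{u\}$ has the same answer on all of them. Any other query has the same answer on all but two of them. As $|Y|\ge99q^2$ and $C$ is large, this contradicts Theorem \ref{thm:lower}(a).

Now grow a maximal matching one edge at a time, using Theorem \ref{thm:algs}(a). If it reaches $k+1$ edges, then $Y$ is not independent, so $G$ is complete and we stop. Otherwise $Y$ is independent. Let $X$ be the set of at most $2k$ matched vertices, and let $I=[n]\setminus X$, which is an independent set. A vertex of $W$ has more than $2k$ neighbors, so $W\subseteq X$.

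To find $W$, choose a random vertex, which lies in $Y$ with probability at least $0.99$, and query it against each vertex of $X$. Deterministically, fix $2k+1$ vertices of $I$ and take the vertices of $X$ that are adjacent to a majority of them.

Finally, for each $x\in X\setminus W$, use repeated binary search to find the neighbors of $x$ in $I$ that have not been found already. These lie outside $Y$, so there are at most $k$ of them in all, and this takes $O(k\log n)$ queries. Let $V'$ consist of these vertices and $X$. Every other vertex has all its neighbors in $W$, so it lies in $Y$ by the claim.
\end{proof}

Querying all pairs in $V'$ proves the upper bound in Theorem \ref{thm:det}.

\subsection{A matching example}

Let $k$ be large and even, and let $n=2k$. Consider the copies of $K_{k,k}$ with $k/2$ edges deleted at a single vertex. With probability $3/4-o(1)$, a random vertex $u$ is adjacent to a whole side. Then $S\cup\{u\}$ spans an edge exactly when $S$ meets that side, so group testing finds the two sides. Grover search finds one of the $k/2$ deleted edges among the $k^2$ crossing pairs, and group testing finds the neighborhoods of its two ends. Thus $Q=O(\sqrt n)$.

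Against a deterministic learner, fix the sides $A$ and $B$ and answer as if no edge were deleted. Whenever a query meets $B$ and contains exactly one vertex of $A$, record one edge inside it. After fewer than $k^2/2$ queries, some vertex of $A$ lies in fewer than $k/2$ recorded edges. Deleting any $k/2$ of its unrecorded edges is consistent with all the answers, and there is more than one way to do so. Thus $D\ge k^2/2$. \qed

\section{Randomized learning - proof of Theorem \ref{thm:rand}}

Set
\[
v=\min\{n,100q^2\},\qquad \mu=\min\{m,v^2\},\qquad B=(\mu vq^5)^{1/3}.
\]
We show that $R(\cG)=\tO(B)$, which implies both bounds in the theorem.

We begin with the randomized version of Lemma \ref{lem:kernel}. It makes queries only when $v=100q^2$, and then $B\ge q^2$. Let $\cF$ be the family of graphs $G'[V']$, where $G'$ ranges over the members of $\cG$ in which all vertices outside $V'$ have neighborhood $W$. A query $S$ to such a graph $G'$ is answered yes if $S$ meets both $W$ and $[n]\setminus V'$, and otherwise has the same answer as $S\cap V'$. Hence $Q(\cF)\le q$. From now on, $G$ denotes the hidden member of $\cF$. It has at most $v$ vertices and $\mu$ edges.

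If $\mu\le B$, we finish with Theorem \ref{thm:algs}(a). So assume that $\mu>B$. Then $v^4\ge\mu^2>B^2>vq^5$, and therefore
\begin{equation}\label{eq:budget}
v\ge q\qquad\text{and}\qquad qv^3=O(B^2).
\end{equation}

The algorithm maintains a known graph $M$ that contains $G$, starting with the complete graph on $V'$. We call the edges of $M$ that are not in $G$ \emph{missing}. It also shrinks $\cF$, always discarding the graphs that contradict an answer or are not contained in $M$. We write $H=\log|\cF|$, so that $H=O(qv)$ by Theorem \ref{thm:lower}(b), and we stop if $|\cF|=1$.

The aim is to remove so many missing edges from $M$ that no independent set of $G$ spans many of those that remain. Lemma \ref{lem:info} will then force $H$ to drop. Algorithm \ref{alg:learn} lists the steps, which we explain below. In it, $\Lambda=C'\log^2n$ for a large constant $C'$.

\begin{algorithm}[h]
\caption{Learning a member of $\cF$}\label{alg:learn}
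\begin{algorithmic}[1]
\State Make the preliminary queries of Lemma \ref{lem:verify}.
\State Replace $M$ using Lemma \ref{lem:approx}.
\While{$\log|\cF|>\Lambda B/q^2$}
\State $H\gets\log|\cF|$ and $\ell\gets\big(H/(q\Lambda)\big)^2$
\State Replace $M$ using Lemma \ref{lem:approx}.
\State Reduce the maximum degree of the missing edges by sampling.
\State Remove missing edges from $M$ using Lemma \ref{lem:sheets}.
\State Discard each graph with an independent set spanning more than $\ell$ edges of $M$.
\EndWhile
\State Identify $G$ using Theorem \ref{thm:lower}(a).
\end{algorithmic}
\end{algorithm}

\subsection{Finding a close supergraph}

\begin{lemma}\label{lem:verify}
After $O(B)$ preliminary queries, the following holds. For any $G_0\in\cF$, we can find $E(G)\setminus E(G_0)$ with $\tO(B+|E(G)\setminus E(G_0)|)$ queries.
\end{lemma}
\begin{proof}
Split $V'$ into $O(\sqrt{v/q})$ parts of size $O(\sqrt{vq})$ and query all pairs inside the parts. By \eqref{eq:budget}, this takes $O(v\sqrt{vq})=O(B)$ queries. By Lemma \ref{lem:color}(a), we can divide each part into a clique and $O(q\log n)$ independent sets of $G$. Break up each clique with at most $3q$ vertices into single vertices. We are left with $\tO(\sqrt{vq})$ independent sets and some large cliques, whose union we call $U$.

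Let $G_0=G'[V']$, where $G'\in\cG$. Since $G_0$ agrees with the answers so far, the large cliques are cliques of $G'$. By Lemma \ref{lem:color}(b), only $O(\sqrt{vq})$ vertices of $U$ lie outside $Z(G')$. In $G'$, each of these is adjacent to some vertex of $Z(G')$, and hence to all of them. So $G_0$ has $O(vq)$ non-edges inside $U$, and we query them one by one.

Every pair not contained in $U$ has an end in one of the independent sets $I$. For each $I$ and each vertex $u\notin I$, we find the neighbors of $u$ in $I\setminus N_{G_0}(u)$ by repeated binary search. This costs one query for each of the $\tO(v\sqrt{vq})$ choices of $u$ and $I$, and $O(\log n)$ queries for each edge found.
\end{proof}

We combine this with the standard Occam argument \cite{BEHW}.

\begin{lemma}\label{lem:approx}
With $\tO(B)$ queries we can, with high probability, replace $M$ by a subgraph that contains $G$ and has at most $H|E(M)|/B=O(B)$ missing edges.
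\end{lemma}
\begin{proof}
Put $d=H|E(M)|/B$. Then $d=O(qv^3/B)=O(B)$ by \eqref{eq:budget}. Query $\lceil cB\log n\rceil$ independent random edges of $M$. A member of $\cF$ that differs from $G$ in more than $d$ pairs agrees with all the answers with probability at most $n^{-cH}$. There are $2^H$ members, so with high probability no such graph survives. Choose any survivor $G_0$, apply Lemma \ref{lem:verify}, and replace $M$ by $G\cup G_0$.
\end{proof}

After the first use of this lemma, $M$ has at most $\mu+O(B)=O(\mu)$ edges.

\subsection{Locating missing edges in independent sets}

We first show that sampling can locate the sets in a known collection that contain many missing edges.

\begin{lemma}\label{lem:cover}
Let $P$ be a set of edges of $M$, let $X$ be the set of missing edges in $P$, and suppose that $|X|\le d$. Let $\cU$ be a known collection of sets of pairs and let $\lambda>0$. Using an expected number
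\[
\tO\Big(|P|\cdot\min\big\{1,\ \log(2|\cU|)/\lambda\big\}\Big)
\]
of pair queries, we can with high probability choose $O(d/\lambda)$ members of $\cU$ such that every $U\in\cU$ contains at most $\lambda$ elements of $X$ outside their union.
\end{lemma}
\begin{proof}
Put $\rho=\lceil2\log n\rceil+10$ and $\eps=1/\rho$. Let $\lambda_0=\lambda/(3e^{10})$ and $\lambda_i=(1+10\eps)^i\lambda_0$, so that $\lambda_\rho\le\lambda/3$. For a large constant $c$, let
\[
p=\min\big\{1,\ c\rho^2\log(n|\cU|)/\lambda_0\big\}.
\]
We work in rounds $i=1,\dots,\rho$. Let $X_i$ be the part of $X$ not covered by the sets chosen before round $i$. In this round we query each pair of $P$ independently with probability $p$. For a set $A$ of pairs, let $w_i(A)$ be $1/p$ times the number of elements of $A\cap X_i$ queried in the round. Starting from $A_i=\emptyset$, as long as some $U\in\cU$ has $w_i(U\setminus A_i)\ge\lambda_i$, we choose $U$ and add its elements to $A_i$. The expected number of queries is $\rho p|P|$, as required.

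For each $j\ge1$, at most $j|\cU|^j$ sets have the form $A=(U_1\cup\dots\cup U_{j'})\setminus(U_{j'+1}\cup\dots\cup U_j)$, with $1\le j'\le j$ and all $U_t\in\cU$. By \eqref{eq:chernoff} and a union bound, with high probability every round and every such set satisfy
\begin{equation}\label{eq:est}
\big|w_i(A)-|A\cap X_i|\big|\le\eps|A\cap X_i|+\eps\lambda_0j.
\end{equation}
Suppose that $a_i$ sets are chosen in round $i$, and let $y_i=|A_i\cap X_i|$ at the end of that round. Since $w_i(A_i)\ge a_i\lambda_i$, inequality \eqref{eq:est} gives
\begin{equation}\label{eq:gain}
y_i\ge(1-2\eps)\lambda_ia_i.
\end{equation}
As $\sum_iy_i\le d$, we choose $O(d/\lambda)$ sets in total.

The stopping rule in round $i$ ensures that $w_i(A_{i+1}\setminus A_i)\le\lambda_ia_{i+1}$. The set $A_{i+1}\setminus A_i$ contains exactly $y_{i+1}$ elements of $X_i$, so \eqref{eq:est} gives
\[
(1-\eps)y_{i+1}\le\lambda_ia_{i+1}+\eps\lambda_i(a_i+a_{i+1}).
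\]
By \eqref{eq:gain}, the left side is at least $(1-3\eps)(1+10\eps)\lambda_ia_{i+1}\ge(1+4\eps)\lambda_ia_{i+1}$. Thus $a_{i+1}\le a_i/3$. Each chosen set covers a new pair, so $a_1\le n^2$ and hence $a_\rho=0$. This means that $w_\rho(U)<\lambda/3$ for every $U\in\cU$, and \eqref{eq:est} now gives $|U\cap X_\rho|\le\lambda$.
\end{proof}

There are too many independent sets to use them all as the collection $\cU$. We instead enclose them in a sequence of smaller and smaller containers, in the manner of Kleitman and Winston \cite{KW}. As the containers become more numerous we have to sample at a higher rate, but there are fewer pairs left to sample.

\begin{lemma}\label{lem:sheets}
Let $\ell,\Delta\ge1$. Suppose that there are at most $d$ missing edges, and that at most $\Delta$ of them meet any vertex. Using an expected number
\[
\tO\left(d\Delta\left(\frac{v^2}{\ell^2}+\frac v\ell\right)\right)
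\]
of pair queries, we can with high probability remove missing edges from $M$ so that every independent set of $G$ spans at most $\ell$ edges of $M$.
\end{lemma}
\begin{proof}
We may assume that $\ell\le d\le n^2$. For $j\ge1$, consider every set $T$ that can be obtained by deleting at most $j\Delta$ vertices from a set $N_M(F)$ with $|F|\le j$. Its \emph{container} is
\[
C_T=\{u\in V'\setminus T:\ |N_M(u)\setminus T|<v/j+\Delta\}.
\]
Let $\cU_j$ consist of the edge sets of the graphs $M[C_T]$. This collection is known to us. We have $\log|\cU_j|=O(j\Delta\log n)$, and each member has at most $v^2/j+v\Delta$ edges.

Every independent set $S$ of $G$ lies in a container. To see this, start with $F=\emptyset$, and keep adding to $F$ a vertex of $S$ that has at least $v/j$ neighbors in $G$ outside $N_G(F)$. This stops with $|F|\le j$. The set $T=N_G(F)$ is disjoint from $S$, and it arises from $N_M(F)$ by deleting at most $j\Delta$ vertices. Each $u\in S$ has $|N_M(u)\setminus T|<v/j+\Delta$, so $S\subseteq C_T$.

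Put $t=\lceil\log\ell\rceil+1$ and $P_0=E(M)$. For $i=1,\dots,t$, apply Lemma \ref{lem:cover} to $P_{i-1}$ and $\cU_{2^i}$ with $\lambda=\ell/t$, and let $P_i$ be the part of $P_{i-1}$ covered by the chosen sets. Then
\[
|P_i|=\tO\left(\frac d\ell\left(\frac{v^2}{2^i}+v\Delta\right)\right),
\]
and this also holds for $i=0$. Step $i$ costs $\tO(|P_{i-1}|\min\{1,2^i\Delta/\ell\})$ queries, which is within the stated bound. Since $2^t\ge\ell$, we can also afford to query all of $P_t$, and we remove its missing edges from $M$.

Let $S$ be independent in $G$. The edges of $M$ inside $S$ are all missing, and for each $i$ they lie in a single member of $\cU_{2^i}$. So at most $\ell/t$ of them are in $P_{i-1}\setminus P_i$, and at most $\ell$ remain at the end.
\end{proof}

\subsection{Iterate}

Consider one pass through the loop of Algorithm \ref{alg:learn}, with $H$ and $\ell$ fixed at their values in line 4. We have $H>\Lambda B/q^2$, and $\ell\ge1$ because $B^2>vq^5\ge q^6$. After Lemma \ref{lem:approx}, there are at most $d=O(H\mu/B)$ missing edges.

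To reduce their maximum degree, query each edge of $M$ independently with probability
\[
p=\frac{B^2}{\mu Hq^2}\le\frac B\mu.
\]
Whenever a sampled edge is missing, query all pairs that contain one of its ends, and remove from $M$ the missing edges among them. The expected cost is $O(p\mu+pdv)=O(B)$. With high probability, every vertex that met more than $\Delta=O(p^{-1}\log n)$ missing edges has had all of them removed.

Since $B^3=\mu vq^5$, we have
\[
d\Delta=\tO\left(\frac{\mu^2H^2q^2}{B^3}\right)=\tO\left(\frac{\mu H^2}{vq^3}\right).
\]
The cost of Lemma \ref{lem:sheets} is therefore
\[
\tO\left(\frac{\mu H^2}{vq^3}\left(\frac{v^2q^4}{H^4}+\frac{vq^2}{H^2}\right)\right)
=\tO\left(\frac{\mu vq}{H^2}+\frac\mu q\right).
\]
The first term is at most $\mu vq^5/B^2=B$. The second is at most $v^2/q=O(v^{3/2})$, which is $O(B)$ by \eqref{eq:budget}. So the pass costs $\tO(B)$ queries.

We now discard every graph that has an independent set spanning more than $\ell$ edges of $M$. With high probability, $G$ is not discarded. The remaining family still has $Q(\cF)\le q$, so Lemma \ref{lem:info} gives
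\[
\log|\cF|=O(q\sqrt\ell\log^2n)=O(H/C'),
\]
which is at most $H/2$ when $C'$ is large. The loop thus ends after $O(\log n)$ passes. Theorem \ref{thm:lower}(a) then identifies $G$ with $O(q^2\cdot\Lambda B/q^2)=\tO(B)$ queries.

Apart from Lemma \ref{lem:kernel}, we relied on polylogarithmically many events of high probability. Stopping the algorithm once it exceeds a large constant multiple of the above bounds turns the expected costs into a worst-case cost, by Markov's inequality. The total error is less than $1/3$. \qed

\section{Concluding remarks}

Theorems \ref{thm:sep} and \ref{thm:rand} match whenever the randomized complexity is close to the number of edges. In general, our simulation loses a factor of about $m/R(\cG)$ twice, once in the number of missing edges and once in their maximum degree. We expect that these losses can be avoided. Does every class satisfy $R(\cG)=\tO(Q(\cG)^{7/2})$?

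The classes in Theorem \ref{thm:sep} depend on a carefully designed promise. The example in Theorem \ref{thm:det}, on the other hand, consists of the copies of a single graph, as do the classes of perfect matchings, Hamiltonian cycles, and stars or cliques of a given size. Is the speedup over randomized algorithms at most quadratic, up to logarithmic factors, for the copies of every graph?

\end{document}
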